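# Inverse Minimum Cut Problem with Lower and Upper Bounds under the Unweighted Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a network with $n$ nodes, integer lower and upper bounds, and a cut, the problem is to change as few bounds as possible so that the cut becomes a minimum cut. A randomized polynomial algorithm with approximation ratio $O(n^{0.49}\log(\Delta+1))$ is developed, where $\Delta$ is the difference between the capacity of the cut and the maximum flow value. For polynomially bounded data, the ratio is below $\sqrt n$ by a polynomial factor. The same ratio, with the demand in place of $\Delta$, is obtained for directed single-pair capacitated network design with $O(n^2)$ arcs and costs 0 or 1.

**Keywords:** minimum cut; inverse optimization; Hamming distance; fixed-charge flow; approximation algorithm

## 1. Introduction

In an inverse optimization problem, the data are adjusted until a prescribed solution is optimal [1]. The inverse minimum cut problem is polynomial under the $l_1$ norm [2,3] and under the bottleneck Hamming distance [4]. Deaconu and Ciupala [5] allowed both lower and upper bounds to change. They solved this problem under the $l_1$ norm with one maximum flow computation and left other distances open. This paper treats the sum-type Hamming distance, which counts the changed bounds. The problem is denoted IMCULH.

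IMCULH leads to the fixed-cost flow problem, also called single-pair capacitated network design, with costs 0 or 1. The known ratios for fixed-cost flow are linear in the demand [6] or in the size of the network [7], and the problem is as hard to approximate as label cover [8,9]. The lack of nontrivial algorithms is stressed in [9,10]. The related problem of repairing an infeasible network by dropping few bounds is studied in [11]. For one special case, the minimum shared edges problem, ratio $O(n^{3/4})$ is known [12]. We know of no published ratio sublinear in $n$ for the general problem with costs 0 or 1.

For integer data and every fixed $\varepsilon>0$, we obtain the ratio
$$O\big(n^{\varepsilon}\min\{\mathrm{OPT},\,n^{22/45}\}\log(\Delta+1)\big).$$
If $k$ changes suffice, linear programming gives $O(k+n)$ changes, and a recursive routing procedure gives about $k^2$. These two bounds meet at ratio $\sqrt n$. To go below it, we compute a fractional solution made of short sequences of small flows. We then discard most of the nodes at which these flows meet, while keeping the congestion low.

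Several ingredients adapt known ideas. The routing procedure uses recursive greedy selection [13], the random levels of skip lists [14] and exponential prices [15]. Sampling nodes in order to coordinate paths appears in [16]. Our sampling rule is a form of rejection control [17], and the last rounding uses a concave estimator, as in [18].

Section 2 recalls the direct problems. Section 3 develops and analyzes the algorithm. Section 4 gives an example, and Section 5 lists open problems.

## 2. Minimum Cut and Flow with Unit Charges

Let $G=(V,A,c,l,s,t)$ be a directed network without parallel arcs and with integer bounds $0\le l\le c$. A flow is a nonnegative function on the arcs that is conserved outside $\{s,t\}$. Its value $v(f)$ is its net outflow from $s$, and it is feasible if $l\le f\le c$. We assume that a feasible flow exists. For $s\in X$ and $t\in\overline X=V-X$, the capacity of the cut $[X,\overline X]$ is
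$$c[X,\overline X]=c(X,\overline X)-l(\overline X,X).$$

**Theorem 1** (see [19]). *In a network with a feasible flow, $[X,\overline X]$ is a minimum cut if and only if some feasible flow equals $c$ on $(X,\overline X)$ and $l$ on $(\overline X,X)$.*

An instance of the *unit charge flow problem* (UCF) is a directed multigraph with $n$ nodes, $m$ arcs, integer capacities $u$, terminals $s,t$ and a feasible integer demand $R$. Each arc is *free* or *charged*. We write $|g|$ for the number of charged arcs on which a flow $g$ is positive. The problem is to minimize $|g|$ over flows $g\le u$ of value $R$. The following bound is folklore.

**Lemma 1.** *If the optimum of UCF is at most $k$, a solution with $|g|\le k+n$ can be found in polynomial time.*

**Proof.** Give each charged arc $e$ the cost $1/u(e)$ per unit of flow. A basic minimum cost flow has cost at most $k$, so it saturates at most $k$ charged arcs. Its arcs with $0<g(e)<u(e)$ form a forest. □

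## 3. The Inverse Minimum Cut Problem under the Hamming Distance

Given $G$ and $[X,\overline X]$, IMCULH asks for bounds $0\le l'\le c'$ that admit a feasible flow and make $[X,\overline X]$ a minimum cut. The number of components in which $(c',l')$ differs from $(c,l)$ is to be minimized, and the minimum is denoted OPT. Let $f^*$ be an integer maximum flow in $G$ and put
$$\Delta=c[X,\overline X]-v(f^*).$$
By [5], $\Delta$ is the optimum under the $l_1$ norm. We assume $\Delta\ge1$, since otherwise no change is needed.

**Lemma 2.** *IMCULH reduces in polynomial time to an instance of UCF with $n+1$ nodes, $O(n^2)$ arcs, demand $R\le\Delta$ and optimum at most OPT. A solution $g$ of this instance gives a solution of IMCULH with at most $2|g|$ changes.*

**Proof.** Let $f^0$ equal $c$ on $(X,\overline X)$, $l$ on $(\overline X,X)$ and $f^*$ elsewhere. Say that a flow $f$ *violates* an arc of the cut if $f\ne f^0$ there, and any other arc if $f\notin[l,c]$ there. To make $f$ the flow of Theorem 1, one or two changes are needed on each violated arc, and none elsewhere.

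Merge $s$ and $t$. Replace each arc $(i,j)$ as follows:

- An arc outside the cut gives free arcs $(i,j)$ and $(j,i)$ of capacities $c-f^0$ and $f^0-l$, and charged arcs $(i,j)$ and $(j,i)$ of capacities $\Delta$ and $l$.
- An arc of the cut gives charged arcs $(i,j)$ and $(j,i)$ of capacities $\Delta$ and $f^0$.

Join a new source to each node at which $f^0$ has an excess, and each node with a deficit to a new sink, by free arcs whose capacities are these amounts. The total excess $R$ is at most $\|f^0-f^*\|_1=\Delta$.

Adding a solution $g$ to $f^0$ gives a flow that violates at most $|g|$ arcs. Conversely, let $f$ violate $K$ arcs. Represent $f-f^0$ using free arcs first, and cancel cycles. This gives a solution with $|g|\le K$. □

There is also a reduction in the other direction.

**Theorem 2.** *For every fixed $\delta\in(0,1)$, IMCULH has no polynomial algorithm with ratio $2^{\log^{1-\delta}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. This holds even for polynomially bounded data.*

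**Proof.** The statement holds for UCF by [9] (Theorem 1.4), whose instances have polynomially bounded data and can be chosen with all nonzero costs equal.

Replace each arc $e$ of such an instance by a path of $m+1$ arcs with upper bound $(m+1)u(e)$. If $e$ is charged, precede the path by an arc with upper bound 0. Join the old sink to a new sink by $(m+1)R$ two-arc paths with upper bounds 1. All lower bounds are 0, and $\overline X$ consists of the new sink.

A solution $g$ of UCF gives a solution of IMCULH by raising $|g|$ zero bounds. Conversely, a solution with at most $m$ changes admits a flow of value at least $(m+1)R-m$ and leaves an upper bound unchanged on every long path. The charged arcs whose zero bounds were raised, together with the free arcs, therefore carry more than $R-1$ units in the UCF instance. By integrality they carry $R$ units. A solution with more than $m$ changes can be replaced by the set of all charged arcs. □

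We now approximate UCF. Fix a small $\varepsilon>0$. We write $x\lesssim y$ if $x\le C(\varepsilon)n^{C'\varepsilon}y$, where $C'$ is an absolute constant, and $\|\cdot\|$ denotes the maximum norm. By Lemma 1, we may assume that $n$ is large in terms of $\varepsilon$.

Until Theorem 3, consider an instance with $m\le n^3$ and optimum at most $k$, where $1\le k<n$. Divide the capacities by $R$, truncate them at 1, and delete the arcs of capacity below $1/(2m)$.

For the analysis, decompose an acyclic optimum flow, divided by $R$, into at most $m$ paths. Discard those of weight below $1/(2m)$ and rescale the others to total weight 1. These *reference paths* have weights at least $1/(2m)$, avoid the deleted arcs, and carry a total flow of at most $2u$.

Let $U$ consist of $s$, $t$ and the ends of the charged arcs on the reference paths, so $|U|\le2k+2$. Order $U$ topologically and divide it into *blocks* of $b$ consecutive nodes, the last possibly smaller. The integer $b$, with $2\le b\le2k+2$, is chosen later. Put
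$$d=1+\lceil1/\varepsilon\rceil,\qquad \rho=b^{1/(d-1)},\qquad w=\lceil10\rho\ln n\rceil,\qquad L_j=w^j .$$
Then $w\lesssim1$, $L_j\lesssim\rho^j$ for $j\le d$, and $L_d\lesssim b$.

The algorithm samples sets $V=H_0\supseteq\dots\supseteq H_d=\{s,t\}$. For $1\le j<d$, the set $H_j$ keeps $s$ and $t$, and keeps every other node of $H_{j-1}$ independently with probability $1/\rho$. The *weight* $L(v)$ of a node is $L_j$ for the largest $j$ with $v\in H_j$.

An *interval of level $j$* is the part of a reference path between two of its consecutive nodes in $U\cap H_j$. For $j\ge1$ we require both ends to lie in the same block. The *children* of an interval are the intervals of level $j-1$ inside it. Intervals without a parent are called *segments*, and they partition the path.

An interval of level 0 is a charged arc or a path of free arcs. The *type* of a charged arc at level 0 is that arc. The type of any other interval consists of its level and its two ends. Types of free paths at level 0 are called *free*.

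Let $\omega(I)$ be the weight of the path containing $I$, and let $F(T)$ be the total weight of the intervals of type $T$. At level 0, let $\Gamma(T)$ be the flow carried by these intervals, and let $\Omega(T)=0$. At level $j\ge1$, define
$$\Gamma(T)=\sum_{I}\omega(I)\sum_{T'}\frac{\Gamma(T')}{F(T')},\qquad \Omega(T)=\sum_I\omega(I)\sum_{T'}\frac{L_j+\Omega(T')}{F(T')}. \tag{1}$$
Here $I$ ranges over the intervals of type $T$, and $T'$ over the types of the children of $I$.

**Lemma 3.** *With probability at least $1/2$, the following statements hold.*

*(a) $\sum_{v\in V}L(v)\lesssim n$ and $\sum_{v\in U}L(v)\lesssim k$.*

*(b) Every interval has at most $w$ children. Every reference path has at most $r=(2dw+2)\lceil(2k+2)/b\rceil$ segments.*

*(c) On each level, $\sum_T\Gamma(T)\le2u$. Moreover, $\sum_T(L_{j(T)}+\Omega(T))\lesssim bk$, where this sum is over all non-free types and $j(T)$ is the level of $T$.*

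**Proof.** (a) A node other than $s,t$ has expected weight at most $\sum_{j<d}L_j\rho^{-j}\lesssim1$, and $L(s)=L(t)\lesssim b$. By Markov's inequality, (a) holds with probability at least $3/4$.

(b) Call a sequence of $w$ consecutive nodes of $U\cap H_j$ on a reference path *bad* if it lies in one block and misses $H_{j+1}$. For $j<d-1$, conditionally on $H_j$, a given sequence is bad with probability at most $e^{-w/\rho}\le n^{-10}$. For $j=d-1$, a block contains $w$ nodes of $H_{d-1}-\{s,t\}$ with probability at most $1/w!$. So with probability $1-o(1)$ there is no bad sequence.

This bounds the number of children. Inside a block, a segment of level $j<d$ lies before the first or after the last node of $U\cap H_{j+1}$ on the path, if there is such a node. Thus there are at most $2w$ of these segments. There is also at most one segment of level $d$ and at most one leaving the block.

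(c) Each interval has at most one parent. Hence, when (1) is summed over a level, the total weight attached to a type $T'$ is at most $F(T')$. This gives the first claim by induction. It also gives
$$\sum_{j(T)=j}\Omega(T)\le\sum_{1\le i\le j}L_iN_{i-1},$$
where $N_i$ counts the types of level $i$ with both ends in one block. Apart from at most $k$ charged arcs, $N_i\le b|U\cap H_i|$. By (a), $\sum_iL_iN_i\lesssim bk$, and the second claim follows. □

From now on we assume the conclusions of Lemma 3. Let $\mathcal M$ be the set of powers of two in $[n^{-7},1]$. All price vectors below are nonnegative and polynomially bounded.

**Lemma 4.** *For $0\le j\le d$ there is a polynomial procedure $\mathrm{ROUTE}_j(v,v',M,p)$, where $M\in\mathcal M$ and $p$ is a price vector on the arcs. It either fails or returns a flow $g\le C_ju$ of value $M$ from $v$ to $v'$, where $C_j\lesssim1$. If $T$ is a type of level $j$ with ends $v,v'$ and $M\le F(T)$, the procedure succeeds and*
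$$|g|+p\cdot g\le24^jD,\qquad D=L_j+\frac{M}{F(T)}\big(\Omega(T)+p\cdot\Gamma(T)\big). \tag{2}$$

**Proof.** For $j=0$, use the capacities $2u$. Return the best of a cheapest flow on free arcs and the flows on a single charged arc $(v,v')$. Comparison with $M\Gamma(T)/F(T)$ proves (2), with $C_0=2$.

Let $j\ge1$ and $\kappa=24^{j-1}$. For a parameter $\eta\ge1$, accumulate a flow $f$, starting from zero, until its value is at least $M$. In each step put
$$\Psi=\sum_e2^{f(e)/(C_{j-1}u(e))},\qquad y(e)=\frac{2^{f(e)/(C_{j-1}u(e))}}{\Psi\,u(e)},\qquad p'=p+\eta y .$$
For every $M'\in\mathcal M$ with $M'\le M$, call $\mathrm{ROUTE}_{j-1}$ with $M'$ and $p'$ on all ordered pairs of nodes. Use the resulting values $|g|+p'\cdot g$ as lengths and find a shortest chain from $v$ to $v'$. Choose the $M'$ that minimizes this length divided by $M'$.

Every $v$–$v'$ cut separates two consecutive nodes of the chain in the forward direction. So the arcwise maximum of the flows of the chain contains a $v$–$v'$ flow $g\le C_{j-1}u$ of value $M'$. Add $g$ to $f$.

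To bound the cost of a step, take an interval $I$ of type $T$ whose children have types $T_i$. Let $M_I$ be the largest power of two not exceeding $M$ or any $F(T_i)$. Then $1/M_I\le1/M+2\sum_i1/F(T_i)$. By induction and Lemma 3(b), the chain of children, taken with value $M_I$, has length per unit at most
$$2\kappa\Big(\frac{L_j}{M}+\sum_i\frac{L_j+\Omega(T_i)+p'\cdot\Gamma(T_i)}{F(T_i)}\Big).$$
Average over $I$ with weights $\omega(I)/F(T)$, and use (1) and $y\cdot\Gamma(T)\le2$. If $D\le\eta<2D$, we obtain
$$|g|+p\cdot g+\eta\,y\cdot g\le6\kappa\eta M'/M. \tag{3}$$

The values $M'$ sum to less than $2M$, so finally $|f|+p\cdot f\le12\kappa\eta\le24^jD$. Since $2^x\le1+x$ on $[0,1]$, a step multiplies $\Psi$ by at most $1+y\cdot g$. By (3), $\Psi\le me^{12\kappa}$ at the end. Hence $f\le C_ju$ with $C_j=(\log_2m+18\kappa)C_{j-1}$.

Try all powers of two $\eta$ up to a polynomial bound on $2D$. Among the results that satisfy $f\le C_ju$, return the best, scaled down to value $M$. Each call makes polynomially many recursive calls, and the depth is constant. □

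With a single block, Lemma 4 already routes the demand on $\lesssim k^2$ charged arcs with congestion $\lesssim 1$. The next three lemmas treat the range in which neither this bound nor Lemma 1 is sufficient. Put
$$a=n^{1/45},\qquad\gamma=a^{22},\qquad\text{so that } n=a\gamma^2 .$$
Assume $\gamma<2k+2$ and $k<a\gamma$, and take $b=\lceil\gamma\rceil$. Then
$$r\lesssim k/\gamma\le a,\qquad rk\lesssim a^2\gamma,\qquad L_d\lesssim\gamma. \tag{4}$$

A *token* of level $j$ is a flow $g\le C_du$ of value $M\in\mathcal M$ between two nodes of $H_j$, with $|g|\le3\cdot24^jL_j$. Its *load* is the vector with components $g(e)/(Mu(e))$. Its *charge* is $L_j/M$, or 0 if $|g|=0$.

A *route* is a sequence of at most $r$ tokens leading from $s$ to $t$. If its $i$-th token is not the last and ends at $v$, the route passes through the *port* $(v,i)$, which has weight $L(v)$. A port is *heavy* if its weight is at least $a^8$. The heavy ports divide a route into *stretches*. Loads and charges add along a route.

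For a probability distribution on routes, let $K$ be the expected charge and $Z$ the expected load. Let $Z_q$ be the expected load of the tokens incident with the port $q$. For heavy $q$, let $Z'_q$ be the expected load of the stretches incident with $q$. A route avoiding $q$ contributes zero to both. Define
$$\Phi=\frac K{\gamma k}+\|Z\|+\frac1{rk}\sum_q\|Z_q\|+\frac{a^8}{rk}\sum_{q\text{ heavy}}\|Z'_q\|. \tag{5}$$

**Lemma 5.** *A distribution on polynomially many routes with $\Phi\lesssim1$ can be found in polynomial time.*

**Proof.** Treat each reference path as an *ideal route* whose tokens are its segments. A segment of type $T$ and level $j$ is given the load $\Gamma(T)/(F(T)u)$. Its charge is $2(L_j+\Omega(T))/F(T)$, or 0 if $T$ is free.

By Lemma 3(c), the distribution of ideal routes has $K\lesssim\gamma k$ and $\|Z\|\le2(d+1)$. It uses $\lesssim rk$ ports, and by Lemma 3(a) only $\lesssim rk/a^8$ of them are heavy. Since $Z_q,Z'_q\le Z$, it has $\Phi\lesssim1$.

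We next replace ideal tokens by real ones. Let $p\ge1/m$ be a price vector and $T$ a non-free type of level $j$. Let $M$ be the largest power of two with $M\le F(T)L_j/(L_j+\Omega(T))$. It belongs to $\mathcal M$ by Lemma 3(c). Choose a power of two $\theta$ with
$$L_j/2<\theta M\,p\cdot\Gamma(T)/F(T)\le L_j.$$
With prices $\theta p$, Lemma 4 gives $|g|+\theta p\cdot g\le3\cdot24^jL_j$. So $g$ is a token, its charge is at most the ideal charge, and
$$p\cdot g/M\le6\cdot24^d\,p\cdot\Gamma(T)/F(T). \tag{6}$$
For a free type, a cheapest flow on free arcs under the capacities $2u$, of value $M\in\mathcal M$ with $M\le F(T)$, has the same properties. By enumerating $j$, $M$ and $\theta$, we obtain a polynomial list of tokens containing these, without knowing the types.

Write each norm in (5) as a maximum over probability vectors on the arcs. A choice of all these vectors turns $\Phi$ into a linear function. The contribution of a token to this function is its charge divided by $\gamma k$, plus $p\cdot g/M$. Here $p$ depends only on the two ends of the token and the two ends of its stretch.

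For each such quadruple, add $1/m$ to all prices and select the best token from the list. A shortest path computation through non-heavy ports gives the best stretch between each pair of ends, and a second one gives the best route. The added prices increase the average ideal value by at most $2(d+1)$. By (6), the route found has linear value $\lesssim1$.

Finally, run the multiplicative weights method separately for each norm in (5), answering in every round with this route. For $N$ gain vectors in $[0,B]^m$, the average gain of the method is at least that of the best coordinate minus $O(B\sqrt{(\log m)/N})$ [20]. All loads are polynomially bounded. So after polynomially many rounds, the uniform distribution on the answers has $\Phi\lesssim1$. □

The next lemma is the main step. It concerns a multigraph whose arcs, called *links*, have nonnegative charges and load vectors $z_\ell\in\mathbb R_+^m$. The load of a flow $h$ on the links is $z(h)=\sum_\ell h_\ell z_\ell$, and its charge is defined in the same way.

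**Lemma 6.** *Let $h$ be a unit $s$–$t$ flow in an acyclic multigraph of polynomial size whose paths have at most $r$ links. For each inner node $q$, let $\tau_q>0$ be the flow through $q$, let $L(q)\ge0$ be a weight, and put*
$$\chi_q=\Big\|\sum_{\ell\text{ incident with }q}h_\ell z_\ell\Big\|,\qquad\chi=\sum_q\chi_q.$$
*Let $Q$ be a set of inner nodes with targets $0<\mu_q\le\min\{a\tau_q,\mu\}$, where $\mu r\le1/800$. In polynomial time and with probability at least $1/2$, one obtains a unit flow $h'$ such that:*

*(a) $h'\lesssim a^2r^4h$ on every link;*

*(b) $\|z(h')\|\lesssim\|z(h)\|+ar^5\mu\chi$;*

*(c) the charge of $h'$ is at most 20 times that of $h$, and the nodes of $Q$ used by $h'$ have total weight at most $20\sum_{q\in Q}L(q)\tau_q/\mu_q$.*

**Proof.** Let $\pi$ be the distribution of the path from $s$ that leaves each node along a link chosen in proportion to $h$. We maintain multipliers $\xi_q$, initially 1, and give a path $P$ the mass
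$$W(P)=\pi(P)\prod_{q\in P}\xi_q.$$
Under $\pi$ conditioned on visiting $q$, let $\alpha_q$ and $\beta_q$ be the expected products of the multipliers strictly before and strictly after $q$. They can be computed by dynamic programming. By the Markov property, the masses through a node $q$ and a link $\ell=(q,q')$ are
$$W(q)=\tau_q\alpha_q\xi_q\beta_q,\qquad W(\ell)=h_\ell\,\alpha_q\xi_q\,\xi_{q'}\beta_{q'}. \tag{7}$$

To *delete* an inner node is to set its multiplier to 0. Put $\delta=1/(800r)$. To *clean* is to delete, one at a time, inner nodes with $\xi_q>0$ and $\min\{\alpha_q,\beta_q\}<\delta$, until none is left.

First delete all nodes with $\chi_q>400\chi\tau_q$, and clean. Then treat the nodes of $Q$ in nonincreasing order of $\mu_q$. If $0<W(q)<\mu_q$, let $\sigma$ be the largest power of two with $\sigma W(q)\le\mu_q$. With probability $1/\sigma$ set $\xi_q=\sigma$ and call $q$ *boosted*; otherwise delete $q$. Clean after each such random step. At the end, $h'$ is the flow $W$ scaled to value 1.

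*The value.* A random step replaces a multiplier equal to 1 by a variable of mean 1. So every product of distinct multipliers is a nonnegative supermartingale.

The initial deletions lose mass at most $1/400$. When cleaning deletes $q$, it loses at most $\delta\tau_q(\alpha_q\xi_q+\xi_q\beta_q)$. By optional stopping and $\sum_q\tau_q\le r$, the expected loss from all cleaning is at most $2\delta r=1/400$.

The changes in total mass caused by random steps form a martingale of variance at most $\sum_q\mu_q\tau_q\le1/800$. By the inequalities of Markov and Chebyshev, the final mass is at least $1/2$ with probability at least $0.96$.

*A tail bound.* Let $\varphi\ge0$ be a function on paths. Put $Y=\sum_PW(P)\varphi(P)$, and let $Y_q$ be the part of this sum from paths through $q$. Suppose that, starting at a moment when $Y=Y_0$, every random step up to some stopping time satisfies $\sigma Y_q\le J$. We claim that, with probability at least $1-e^{-\lambda}$,
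$$Y\le2Y_0+4rJ\lambda\quad\text{throughout this period}. \tag{8}$$

We may assume $J>0$. Let $\nu(P)\le r$ count the untreated nodes of $Q$ on $P$, and put
$$\widehat Y=\sum_PW(P)\varphi(P)\big(1+\nu(P)/r\big).$$
Then $Y\le\widehat Y\le2Y$. A random step at $q$ first lowers $\widehat Y$ by $Y_q/r$ and then multiplies a part $Y'\le2Y_q$ of it by the new $\xi_q$. Take $\theta=1/(4rJ)$. Since $e^x\le1+x+x^2$ on $[0,1]$,
$$\mathbb E\,e^{\theta(\xi_q-1)Y'}\le e^{\theta^2\sigma Y'^2}\le e^{4\theta^2JY_q}=e^{\theta Y_q/r}.$$
No other operation increases $\widehat Y$. So $e^{\theta\widehat Y}$ is a supermartingale, and the maximal inequality gives (8). Fix $\lambda$ to be a sufficiently large multiple of $\log n$.

*Proof of (a).* Just after $q$ is boosted, $W(q)\le\mu_q$. All later targets are at most $\mu_q$. So (8) applies to $Y=W(q)$ with $J=\mu_q$. With probability at least $0.99$, every boosted node therefore satisfies
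$$W(q)\le(2+4r\lambda)\mu_q \tag{9}$$
from its boost onward.

Put $\Theta=a(2+4r\lambda)/\delta\lesssim ar^2$. Consider a clean state in which (9) holds. By (7), a boosted node has $\alpha_q\xi_q\le\Theta$. For any other inner node, $\xi_q\le1$, and $\alpha_q$ is a convex combination of the values $\alpha\xi$ at its predecessors. Induction in topological order, and the symmetric argument, give
$$\alpha_q\xi_q\le\Theta,\qquad\xi_q\beta_q\le\Theta\qquad\text{for all }q. \tag{10}$$
Now (7) yields $h'\le2\Theta^2h$.

*Proof of (b).* Fix an arc $e$, and let $\varphi(P)=\sum_{\ell\in P}z_\ell(e)$. Under the masses $W$, conditioned on visiting $q$, the remainder of the path is a Markov chain. It leaves a node $o$ along $\ell=(o,o')$ with probability $h_\ell\xi_{o'}\beta_{o'}/(\tau_o\beta_o)$.

In a clean state satisfying (9), the expected load of this move on $e$ is at most
$$\frac{\Theta\chi_o}{\delta\tau_o}\le\frac{400\,\Theta\chi}{\delta},$$
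by (10). The same holds for backward moves. Thus $Y_q\le400r\Theta\chi W(q)/\delta$. Apply (8) with $J=400\mu r\Theta\chi/\delta$, stopping if (9) fails. Since $4rJ\lambda\lesssim ar^5\mu\chi$, a union bound over $e$ proves (b), with a further failure probability of at most $0.01$.

*Proof of (c).* The expected charge of $W$ does not increase. Given the state at its turn, a node $q\in Q$ retains positive mass with probability at most $2W(q)/\mu_q$, and $\mathbb E\,W(q)\le\tau_q$. Two applications of Markov's inequality prove (c), with failure probability at most $0.2$. The failure probabilities sum to less than $1/2$. □

The *port graph* has the nodes $s$, $t$ and the ports. Its links are tokens placed at given positions of a route. It is acyclic, and its paths have at most $r$ links.

**Lemma 7.** *Let $h$ be a unit flow on polynomially many links of the port graph, with $\|z(h)\|\lesssim1$. Suppose that its charge and the total weight of its ports are $\lesssim\gamma k$. In polynomial time and with probability at least $1/2$, one obtains a unit flow of load $\lesssim1$ whose tokens contain $\lesssim\gamma k$ charged arcs.*

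**Proof.** For a link $\ell$ whose token $g_\ell$ has value $M_\ell$, put $x_\ell=h_\ell/M_\ell$. Call $\ell$ *fractional* if $|g_\ell|>0$ and $0<x_\ell<1$. Let $n_j$ count $s$, $t$ and the ports of weight at least $L_j$ used by $h$.

If there are more than $2n_j$ fractional links of level $j$, they contain an undirected subgraph of minimum degree at least 3. Hence they contain an undirected cycle of length at most $\kappa=O(\log n)$. Push flow around this cycle in one of its two directions until some $x_\ell$ reaches 0 or 1. Choose the direction at random so that the expected change is zero. Repeat while some level has too many fractional links. The value and the expected charge are preserved.

Fix an arc $e$ and put $\zeta_\ell=g_\ell(e)/(C_du(e))\in[0,1]$. With $\theta=1/(2\kappa)$, let
$$\Psi=\exp\Big(\theta\sum\zeta_\ell(2x_\ell-x_\ell^2)\Big),$$
where the sum is over the initially fractional links. In a direction $y$ with at most $\kappa$ nonzero components, the second derivative of $\Psi$ is
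$$\Psi\Big[\theta^2\Big(\sum\zeta_\ell(2-2x_\ell)y_\ell\Big)^2-2\theta\sum\zeta_\ell y_\ell^2\Big]\le0,$$
by the Cauchy–Schwarz inequality. So $\mathbb E\Psi$ does not increase. Since $x\le2x-x^2\le2x$, with high probability the final value of $\sum\zeta_\ell x_\ell$ is at most twice its initial value plus $O(\kappa\log n)$, for all $e$. The load therefore remains $\lesssim1$.

A link with $x_\ell\ge1$ contains at most $3\cdot24^d$ times as many charged arcs as it contributes to the charge. By Markov's inequality, the final charge is $\lesssim\gamma k$ with probability at least $3/4$. The remaining fractional links contain $\lesssim\sum_jn_jL_j\lesssim\gamma k$ charged arcs. □

**Theorem 3.** *Let an instance of UCF have $m\le n^3$ arcs and optimum at most a given integer $k\ge1$. In polynomial time and with probability at least $1/16$, one finds $\lesssim k\min\{k,\gamma\}$ charged arcs that, together with the free arcs, carry a flow of value $\gtrsim R$.*

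**Proof.** If $k\ge a\gamma=n/\gamma$, use Lemma 1.

If $2k+2\le\gamma$, take $b=2k+2$. There is one block, and all reference paths are intervals of the same type of level $d$, with $F=1$. By Lemmas 3 and 4, $\mathrm{ROUTE}_d(s,t,1,0)$ returns a flow $g$ with $|g|\lesssim k^2$, and $g/C_d$ respects the capacities.

In the remaining case, take the distribution of Lemma 5 and apply Lemma 6 twice. In both applications use the targets
$$\mu_q=a\min\{\tau_q,\,L(q)/n\}.$$
By Lemma 3(a) and (4),
$$\sum_q\frac{L(q)\tau_q}{\mu_q}\le\sum_q\frac{L(q)+n\tau_q}{a}\lesssim\frac{rn}a=r\gamma^2\lesssim\gamma k. \tag{11}$$

In the first application, the inner nodes are the heavy ports in use, the links are the stretches, and $Q$ contains all inner nodes. We take $\mu=aL_d/n\lesssim1/\gamma$. By (4) and (5), $\chi\lesssim rk/a^8\lesssim\gamma/a^6$. Hence
$$ar^5\mu\chi\lesssim a^6\cdot\gamma^{-1}\cdot\gamma a^{-6}=1.$$

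Expand the stretches of the resulting flow into tokens. This gives a unit flow in the port graph. By Lemma 6(a), the flow on each link is $\lesssim a^6$ times its flow in the original distribution.

In the second application, use this flow and let $Q$ be the non-heavy ports in use. Now $\mu=a^9/n$, and (4) and (5) give $\chi\lesssim a^6rk\lesssim a^8\gamma$. Hence
$$ar^5\mu\chi\lesssim a^{23}\gamma/n=a^{22}/\gamma=1.$$

In both applications, $\mu r\le1/800$ for small $\varepsilon$ and large $n$. A heavy port discarded in the first application remains unused in the second. By (11), the final flow satisfies the assumptions of Lemma 7. That lemma gives a unit flow in the normalized network with $\lesssim\gamma k$ charged arcs and congestion $\lesssim1$. Scale it down by its congestion, and note that $\gamma\le4k$.

The four random stages each succeed with conditional probability at least $1/2$. □

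Lemma 2 and Theorem 3 lead to the following algorithm.

**AIMCULH**

- Compute a maximum flow in $G$ and build the UCF instance of Lemma 2. Initially no charged arc is bought.
- Compute an integer maximum flow on the free and bought arcs. While a demand $R'>0$ remains:
  - Form the residual instance with demand $R'$, in which bought arcs and reverse arcs are free.
  - Compute the set of charged arcs given by Lemma 1. Also run the procedure of Theorem 3, $\Theta(\log n+\log\log(\Delta+2))$ times for each $k\le n$.
  - Define the *gain* of a set as the part of $R'$ that it carries together with the free arcs. Among the computed sets of gain at least $R'/n$, buy one with the smallest ratio of size to gain, and update the maximum flow.
- Convert the final flow into bounds $(c',l')$ by Lemma 2.

**Theorem 4.** *For integer bounds and every fixed $\varepsilon>0$, AIMCULH runs in polynomial time and returns a feasible solution of IMCULH. With probability at least $1-1/n$, the number of changed bounds is*
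$$O\big(n^{\varepsilon}\min\{\mathrm{OPT},\,n^{22/45}\}\log(\Delta+1)\big)\cdot\mathrm{OPT}.$$
*In particular, the ratio $O(n^{0.49}\log(\Delta+1))$ is attained.*

**Proof.** The set of Lemma 1 has gain $R'$, so a set is bought in every round. There are at most $1+n\ln\Delta$ rounds. This proves feasibility and the time bound.

Let $k\le\mathrm{OPT}$ be the optimum of the UCF instance. The difference between an optimum flow and the current flow shows that every residual instance has optimum at most $k$. By Theorem 3, or by Lemma 1 when $k>n$, the following holds with probability at least $1-1/n$: in every round, some computed set has gain at least $R'/n$ and ratio of size to gain at most $B/R'$, where $B\lesssim k\min\{k,\gamma\}$.

The number of bought arcs is therefore at most
$$B\sum_{\text{rounds}}\frac{\text{gain}}{R'}\le B\sum_{i=1}^{R}\frac1i\le B(1+\ln\Delta).$$
Lemma 2 and a rescaling of $\varepsilon$ complete the proof. The last statement follows from $22/45<0.49$. □

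**Corollary 1.** *UCF with $O(n^2)$ arcs has a randomized polynomial algorithm with ratio $O(n^{0.49}\log(R+1))$. The same holds for choosing $R$ paths from $s$ to $t$ in a simple digraph with as few shared arcs as possible.*

**Proof.** The loop of AIMCULH and its analysis apply to any such UCF instance. For shared arcs, replace each arc by a free arc of capacity 1 and a parallel charged arc of capacity $R$. □

## 4. Example

Consider the nodes $s,v,z_1,\dots,z_N,t$, with $N\ge2$, and the arcs $(s,v)$, $(v,z_i)$ and $(z_i,t)$. All lower bounds are 0, all upper bounds are 1, and $\overline X=\{t\}$. Then $\Delta=N-1$.

With the maximum flow through $z_1$, the $l_1$ algorithm of [5] lowers the upper bounds of the $N-1$ arcs $(z_i,t)$, $i\ge2$. In the instance of Lemma 2, each of $z_2,\dots,z_N$ has deficit 1, and the charged copy of $(s,v)$ supplies all of them. So raising $c(s,v)$ to $N$ suffices, and $\mathrm{OPT}=1$. An optimum under the $l_1$ norm can thus be worse by a factor linear in $n$ under the Hamming distance.

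To illustrate Lemma 6, take two layers of $N$ ports, each carrying $1/N$, with targets $a/N$. Let $a$ be a power of two and let $N$ be much larger than $a$. The first layer is treated first, and each of its ports survives with probability $1/a$.

If the flow between the layers is spread evenly over all $N^2$ links, each port of the second layer still has mass about $1/N$. That layer is sampled as well, and the surviving links are scaled by a factor of order $a^2$. If the flow follows a perfect matching, each port of the second layer has mass $0$ or $a/N$, and no further sampling occurs. The same rule thus samples independently where the flow mixes and keeps whole paths where it does not.

## 5. Conclusions

IMCULH with integer bounds can be approximated within $O(n^{0.49}\log(\Delta+1))$ in randomized polynomial time. Unlike the $l_1$ problem, it inherits the hardness of capacitated network design, and a large gap remains between Theorems 2 and 4. We do not expect the exponent $22/45$ to be optimal. The degree of the running time depends on $\varepsilon$, so the algorithm is of theoretical interest.

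Two restrictions remain. The ratio is below $\sqrt n$ only when $\log\Delta$ is small compared with $n^{1/90}$, which includes all polynomially and quasi-polynomially bounded data. Also, all changes have the same cost, which is used to bound the total weight of the ports. It is open whether a ratio $n^{1/2-\delta}$ is possible for arbitrary integer data or for the weighted Hamming distance.

## References

1. Heuberger, C. Inverse combinatorial optimization: A survey on problems, methods, and results. *J. Comb. Optim.* **2004**, *8*, 329–361.
2. Yang, C.; Zhang, J.; Ma, Z. Inverse maximum flow and minimum cut problems. *Optimization* **1997**, *40*, 147–170.
3. Zhang, J.; Cai, M.-C. Inverse problem of minimum cuts. *Math. Methods Oper. Res.* **1998**, *47*, 51–58.
4. Liu, L.; Yao, E. A weighted inverse minimum cut problem under the bottleneck type Hamming distance. *Asia-Pac. J. Oper. Res.* **2007**, *24*, 725–736.
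5. Deaconu, A.; Ciupala, L. Inverse minimum cut problem with lower and upper bounds. *Mathematics* **2020**, *8*, 1494.
6. Krumke, S.O.; Noltemeier, H.; Schwarz, S.; Wirth, H.-C.; Ravi, R. Flow improvement and network flows with fixed costs. In *Operations Research Proceedings 1998*; Springer, 1999.
7. Carr, R.D.; Fleischer, L.K.; Leung, V.J.; Phillips, C.A. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, 2000.
8. Even, G.; Kortsarz, G.; Slany, W. On network design problems: Fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms* **2005**, *1*, 74–101.
9. Chakrabarty, D.; Chekuri, C.; Khanna, S.; Korula, N. Approximability of capacitated network design. arXiv:1009.5734.
10. Hajiaghayi, M.; Khandekar, R.; Kortsarz, G.; Nutov, Z. Combinatorial algorithms for capacitated network design. arXiv:1108.1176.
11. Joormann, I.; Pfetsch, M.E. Complexity of minimum irreducible infeasible subsystem covers for flow networks. *Optimization Online*, 2015.
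12. Assadi, S.; Emamjomeh-Zadeh, E.; Norouzi-Fard, A.; Yazdanbod, S.; Zarrabi-Zadeh, H. The minimum vulnerability problem. *Algorithmica* **2014**, *70*, 718–731.
13. Charikar, M.; Chekuri, C.; Cheung, T.; Dai, Z.; Goel, A.; Guha, S.; Li, M. Approximation algorithms for directed Steiner problems. *J. Algorithms* **1999**, *33*, 73–91.
14. Pugh, W. Skip lists: A probabilistic alternative to balanced trees. *Commun. ACM* **1990**, *33*, 668–676.
15. Awerbuch, B.; Azar, Y.; Plotkin, S. Throughput-competitive on-line routing. In *Proceedings of FOCS*, 1993.
16. Dinitz, M.; Krauthgamer, R. Directed spanners via flow-based linear programs. arXiv:1011.3701.
17. Liu, J.S.; Chen, R.; Wong, W.H. Rejection control and sequential importance sampling. *J. Am. Stat. Assoc.* **1998**, *93*, 1022–1031.
18. Harvey, N.J.A.; Olver, N. Pipage rounding, pessimistic estimators and matrix concentration. In *Proceedings of SODA*, 2014.
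19. Ahuja, R.K.; Magnanti, T.L.; Orlin, J.B. *Network Flows: Theory, Algorithms, and Applications*; Prentice Hall, 1993.
20. Arora, S.; Hazan, E.; Kale, S. The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.* **2012**, *8*, 121–164.
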